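# Analytic Programs Rank Incomplete Markets at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three kinds of multi-stage portfolio program have linear or piecewise linear optimal decision rules: those with power utility of a surplus, exponential utility, or a lower partial moment of a deficit. We show that these analytic programs settle the long-horizon comparison of two markets for all risk-averse decision makers. Let $m(n)$ be the largest $m$ such that the discounted terminal wealth of every $m$-period policy in market $B$ is second-order stochastically dominated by that of some $n$-period policy in market $A$. Then $m(n)/n$ converges to the smallest ratio of the optimal growth rates of the analytic programs in $A$ and $B$. The markets may be incomplete. They are free of arbitrage, offer a positive risk premium, and allow unlimited borrowing and long positions. Their excess returns are either i.i.d., integrable and bounded below, or follow a finite regime-switching model with full support. For i.i.d. returns we deduce a fund approximation theorem, and a criterion for a scenario set to be accurate for all risk-averse objectives at long horizons.

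*Keywords:* stochastic programming, downside risk, decision rules, incomplete markets, stochastic dominance, Rényi divergence.

## 1 Introduction

Asset/liability management relies on multi-stage stochastic programs whose objectives are tailored to an institution. An example is the piecewise linear shortfall penalty of Cariño et al. (1994). Such programs are solved numerically, and their conclusions are tied to one objective and one scenario tree. Siegmann and Lucas (2000) responded by solving a mean-shortfall program analytically, in an incomplete market with an unspecified return distribution. Their program splits into one-period problems, and its decision rule is linear on each side of the benchmark. Power and exponential utility allow a similar reduction, see Mossin (1968).

This leaves open what the analytic solutions tell an institution whose objective is not analytic. Suppose that a board compares two menus of assets, or two return models, and that all analytic programs favor the first. Should the board favor it too, whatever its benchmarks and penalties? We prove that it should once the horizon exceeds a threshold, and that the threshold does not depend on the objective.

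The closest earlier result comes from the comparison of statistical experiments. Mu et al. (2021, Theorem 1 and Proposition 3) show that the rate at which samples of one bounded binary experiment can replace samples of another is the infimum of the ratios of their Rényi divergences. Jensen (2019) obtained such a formula for majorization. Farooq et al. (2024) and Haapasalo (2026) treat more than two hypotheses, and Li and Liu (2026) study sequential sampling. A complete market is a binary experiment formed by the physical measure and the pricing measure. The theorem of Mu et al. therefore answers our question for finite complete i.i.d. markets.

An incomplete market has a convex set of pricing measures at each node, and the relevant one depends on both the objective and the history. Brandão et al. (2020) find error exponents for testing against such adaptively chosen distributions. Here we need exact inequalities for all convex functions of the pricing density at once. In finance, long-run growth rates for power utility are studied by Guasoni and Robertson (2012), among others. Turnpike theorems extend conclusions from power utility to a fixed utility function that resembles a power at large wealth. We need no such resemblance, and the objective may change with the horizon.

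Our main contribution is Theorem 3.1, which gives the exact asymptotic rate at which periods in one market can replace periods in another. It applies to arbitrage-free markets with a positive risk premium and unlimited borrowing. Returns are either i.i.d., integrable and bounded below, or driven by a finite regime-switching model with full support. The dominance holds policy by policy: a single replacement policy is weakly preferred by every risk-averse decision maker. With i.i.d. returns, the rate is found from one-period programs indexed by one parameter. The two ends of the parameter range correspond to the two regimes of Siegmann and Lucas with an infinite shortfall penalty. Downside-risk programs are indispensable, as power and exponential utility alone can give the wrong ranking.

Section 2 treats the one-period programs. Section 3 states the multi-stage theorem and its consequences, and Section 4 concludes. All proofs are in the Appendix.

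## 2 The one-period model

### 2.1 Model setup

All amounts are discounted at the risk-free rate and measured relative to a deterministic benchmark. An investor with surplus $w$ puts amounts $x\in\mathbb R^d_+$ in $d$ risky assets with excess return vector $R$, and ends with $w+x\cdot R$. Borrowing is unrestricted. We call $R$ *regular* if

1. its components are integrable and bounded below;
2. there is no arbitrage: $x\ge0$ and $x\cdot R\ge0$ a.s. imply $x\cdot R=0$ a.s.;
3. some component has a positive mean.

Short sales of an asset with bounded return are included by listing its negative as a further asset.

An *objective* is a nondecreasing, concave, upper semicontinuous function $u:\mathbb R\to[-\infty,\infty)$, whose expectation is maximized. The *analytic objectives* $u_\alpha$ are indexed by $\alpha\in[-\infty,\infty]$. Write $p=\alpha/(\alpha-1)$, with $p=1$ at $\alpha=\pm\infty$, and $z^-=\max(-z,0)$.

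| Range | $u_\alpha(z)$ | Initial surplus $w_\alpha$ | Optimal certainty equivalent |
|---|---|---|---|
| $-\infty\le\alpha<1$ | $z^p/p$ for $z\ge0$ ($\log z$ if $p=0$), and $-\infty$ for $z<0$ | $1$ | $e^{g(\alpha)}$ |
| $\alpha=1$ | $-e^{-z}$ | $0$ | $g(1)$ |
| $1<\alpha\le\infty$ | $-(z^-)^p$ | $-1$ | $-e^{-g(\alpha)}$ |

The last column defines the *score* $g(\alpha)$. It is the rate at which a surplus grows or a deficit shrinks. At $\alpha=-\infty$ the investor maximizes expected surplus without accepting any shortfall. At $\alpha=\infty$ she minimizes expected shortfall.

### 2.2 Solution of the analytic programs

**Lemma 2.1** *If $R$ is regular, each analytic program has an optimal portfolio $x_\alpha$, and $0<g(\alpha)<\infty$.*

*Proof:* In the Appendix.

It is convenient to rescale the score. Define the *index* by $I(\alpha)=g(\alpha)$ if $\alpha\le\frac12$ or $\alpha\in\{1,\infty\}$, and by $I(\alpha)=\alpha g(\alpha)/|\alpha-1|$ otherwise. Ratios between markets are unaffected.

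A *density* is a random variable $Z\ge0$ with $\mathbb EZ=1$. On a finite probability space, put

$$
D_\alpha(Z)=\frac{\log\mathbb EZ^\alpha}{\alpha-1}\quad(\alpha\ge\tfrac12),\qquad
D_\alpha(Z)=-\frac{\log\mathbb EZ^\alpha}{\alpha}\quad(\alpha\le\tfrac12),
$$

with the special cases $D_0=-\mathbb E\log Z$, $D_1=\mathbb E[Z\log Z]$, $D_\infty=\log\max Z$ and $D_{-\infty}=-\log\min Z$. For $dQ=Z\,dP$, this is the Rényi divergence of order $\alpha$ of $Q$ from $P$ when $\alpha\ge\frac12$. When $\alpha\le\frac12$ it is the divergence of order $1-\alpha$ of $P$ from $Q$. The next lemma is a standard application of duality.

**Lemma 2.2** *If $R$ is regular with finite support, then $I(\alpha)$ is the minimum of $D_\alpha(Z)$ over the densities with $\mathbb E[ZR]\le0$.*

*Proof:* In the Appendix.

General distributions can be approximated from both sides by finite scenario sets. Let $\underline R_k=\min(k,2^{-k}\lfloor2^kR\rfloor)$ componentwise. Let $\overline R_k=\mathbb E[R\mid\mathcal G_k]$, where the $\mathcal G_k$ are increasing finite $\sigma$-fields that generate $\sigma(R)$.

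**Lemma 2.3** *Let $R$ be regular. Then $\underline R_k$ and $\overline R_k$ are regular for large $k$, and their indices converge to $I$ uniformly on $[-\infty,\infty]$. The index $I$ is continuous, nonincreasing up to $\alpha=\frac12$, and nondecreasing thereafter.*

*Proof:* In the Appendix.

### 2.3 Two examples

The first example shows that the deficit programs carry information of their own. In market $A$, the return is $1$ or $-1$ with probabilities $3/4$ and $1/4$. In market $B$, it is $\varepsilon$ or $-1$ with probabilities $1-\varepsilon/4$ and $\varepsilon/4$.

For $\alpha<1$, solvency forces $x\le1$, so $g_B(\alpha)\le\varepsilon$. Lemma 2.2 gives $g_B(1)\le\varepsilon\log4$. For small $\varepsilon$, all power and exponential investors thus prefer $A$. However, the minimal expected shortfall from a unit deficit is $1/2$ in $A$ and $(1+\varepsilon)/4$ in $B$. By Lemma 3.1 below, this disagreement persists at every horizon.

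The second example shows that an incomplete market need not have the scores of any complete one. If the pricing density is unique, then $\alpha g(\alpha)=\log\mathbb EZ^\alpha$ is convex for $\alpha>1$. Let $R$ equal $1,0,-1$ with probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. As $\varepsilon\to0$, the minimal $p$-th moment of the deficit is $\varepsilon(1+2^p+o(1))$. Hence

$$
\alpha g(\alpha)=(\alpha-1)\log(1/\varepsilon)-(\alpha-1)\log(1+2^p)+o(1).
$$

The first term is affine in $\alpha$. At $\alpha=\frac32,2,3$ the second is approximately $-1.099,\,-1.609,\,-2.685$, which violates convexity.

## 3 The multi-stage model

The surplus now follows

$$
W_{t+1}=W_t+X_t\cdot R_{t+1},\qquad W_0=w.
$$

A *policy* is a sequence of integrable holdings $X_t\in\mathbb R^d_+$ that depend on the history up to date $t$. A *market* is a model of one of two types.

- **Type I.** The $R_t$ are i.i.d. and regular.
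- **Type II.** A regime $s_t$ in a finite set $S$ is observed, and $s_0$ is given. Given the history, the law of $(R_{t+1},s_{t+1})$ depends only on the current regime $s$. Its support is $\mathcal R_s\times S$ for a finite set $\mathcal R_s$, and its return marginal is regular.

The second type allows returns to be predictable and correlated with regime changes. Define the $n$-period score $g_n(\alpha)$ by the table in Section 2.1, with the optimization taken over $n$-period policies.

**Lemma 3.1** *In every market the limit $g(\alpha)=\lim_n g_n(\alpha)/n$ exists and does not depend on the initial regime. The corresponding index $I$ is positive and continuous on $[-\infty,\infty]$. In a market of Type I, $g_n=ng$, and the optimal decision rules include*

$$
X_t=W_t\,x_\alpha\quad(\alpha<1),\qquad X_t=x_1\quad(\alpha=1),\qquad X_t=W_t^-\,x_\alpha\quad(\alpha>1).
$$

*Proof:* In the Appendix.

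Write $A^n\succeq B^m$ if, for every initial surplus and every $m$-period policy in $B$, there is an $n$-period policy in $A$ with the same initial surplus such that

$$
\mathbb E\,u(W^A_n)\ \ge\ \mathbb E\,u(W^B_m)\qquad\text{for all objectives }u. \tag{1}
$$

The policy in $A$ then has at least the same mean, and at most the same expected shortfall below every benchmark. Since an investor can hold cash, the relation is preserved when $n$ is raised or $m$ is lowered.

**Theorem 3.1** *Let $A$ and $B$ be markets, each of Type I or II. Let $m(n)$ be the largest $m$ with $A^n\succeq B^m$. Then*

$$
\lim_{n\to\infty}\frac{m(n)}n=\min_{\alpha\in[-\infty,\infty]}\frac{g_A(\alpha)}{g_B(\alpha)}. \tag{2}
$$

*Proof:* In the Appendix.

The left-hand side of (2) involves all policies and all objectives. For i.i.d. returns, the right-hand side involves only one-period programs. The two markets need not have the same assets or the same sources of risk. The first corollary answers the board's question.

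**Corollary 3.1** *Let $A$ and $B$ be markets of Type I or II.*

*(i) If $g_A(\alpha)>g_B(\alpha)$ for all $\alpha\in[-\infty,\infty]$, then $A^n\succeq B^n$ for all large $n$.*

*(ii) The inequality $g_A\ge g_B$ holds on $[-\infty,\infty]$ if and only if, for each $\varepsilon>0$, $A^{\lceil(1+\varepsilon)n\rceil}\succeq B^n$ for all large $n$.*

*Proof:* In the Appendix.

The portfolios in the analytic decision rules also serve investors whose own programs have no analytic solution.

**Corollary 3.2** *Let $A$ be of Type I and let $\varepsilon>0$. There are analytic portfolios $x_{\alpha_1},\dots,x_{\alpha_k}$, with*

$$
k\le1+\frac{\log\big(g_A(-\infty)\,g_A(\infty)/g_A(\tfrac12)^2\big)}{\log(1+\varepsilon)},
$$

*such that the market $A'$ with excess returns $x_{\alpha_i}\cdot R$ satisfies $(A')^{\lceil(1+\varepsilon)n\rceil}\succeq A^n$ for all large $n$.*

*Proof:* In the Appendix.

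At long horizons, trading only these funds costs no investor more than a fraction $\varepsilon$ of extra time. The bound on $k$ depends on the market only through three scores.

The last corollary concerns scenario generation. Let $V^A_n(u,w)$ be the optimal value of the $n$-period program in $A$ with objective $u$ and initial surplus $w$.

**Corollary 3.3** *Let $A$ and $\hat A$ be of Type I, with $(1+\varepsilon)^{-1}<g_{\hat A}/g_A<1+\varepsilon$ on $[-\infty,\infty]$. Then there is an $N$ such that, for all $n\ge N$, all objectives $u$ and all $w$,*

$$
V^{\hat A}_{\lfloor n/(1+\varepsilon)\rfloor}(u,w)\le V^A_n(u,w)\le V^{\hat A}_{\lceil(1+\varepsilon)n\rceil}(u,w).
$$

*Conversely, these bounds imply the weak form of the score inequalities. For every such $A$ and every $\varepsilon>0$, some $\hat A$ with finite support satisfies the strict form.*

*Proof:* In the Appendix.

When its error is measured as a fraction of the horizon, a scenario set is therefore accurate for all objectives to the extent that it reproduces the one-period scores.

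## 4 Conclusions and discussion

In the markets considered here, the analytic programs form a complete set of tests for long-horizon comparisons. They determine how much time in one market replaces a given time in another, for all risk-averse decision makers together. Their solutions thus have implications for elaborate planning models that can only be solved numerically.

The result has limits. It is asymptotic, and the threshold horizon produced by the proof may be large. Corollary 3.1 does not decide dominance at equal horizons when the score curves touch without crossing. The replacement policy in (1) need not itself be linear. Finally, the proof uses the fact that admissible holdings form a cone, and it concerns terminal wealth. Borrowing limits, transaction costs and unhedgeable liabilities are not covered.

## Appendix: Proofs

### Preliminaries

A *stage* is a finite probability space, with all outcomes of positive probability, together with a compact convex set $\mathcal Z$ of densities that contains a strictly positive element $Z^\circ$. Its index is $\min_{Z\in\mathcal Z}D_\alpha(Z)$. A minimizer is called *$\alpha$-optimal*.

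A *tree* of depth $n$ has a stage at each nonterminal node, and the outcomes of that stage are the children of the node. A density of the tree is obtained by choosing a density at every node and multiplying along paths.

**(P1) Trees.** A tree is itself a stage. To see convexity, note that $Z$ is a density of the tree exactly when $\mathbb EZ=1$ and, at each node, the conditional means of $Z$ at the children lie in the cone generated by that node's set.

Fix $\alpha$. If all nodes at level $t$ have index in $[l_t,l'_t]$, the tree has index in $[\sum l_t,\sum l'_t]$. The upper bound follows by choosing $\alpha$-optimal densities everywhere. The lower bound follows by successive conditioning or, for $\alpha=\pm\infty$, by following the largest or smallest factor at each node.

**(P2) Perturbation.** For $0<\rho<1$, put

$$
\mathcal Z^\rho=(1-\rho)\mathcal Z+\rho Z^\circ\subset\mathcal Z,\qquad \mathcal Z_\rho=(1-\rho)\mathcal Z+\rho .
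$$

On densities bounded away from zero, $D_\alpha(Z)$ is jointly continuous in $\alpha\in[-\infty,\infty]$ and $Z$. Both perturbed indices are therefore continuous.

As $\rho\downarrow0$, the index of $\mathcal Z^\rho$ decreases because the sets grow. The index of $\mathcal Z_\rho$ increases, by Jensen's inequality. Both converge pointwise to the index of $\mathcal Z$, since $\mathcal Z$ is compact and $Z\mapsto D_\alpha(Z)\in[0,\infty]$ is continuous. The index of a stage is thus both upper and lower semicontinuous, hence continuous. By Dini's theorem, both convergences are uniform.

**(P3) Duality.** A market with finitely many outcomes per period defines a tree. The set at a node consists of the densities with conditional mean $\mathbb E[ZR]\le0$. Absence of arbitrage supplies $Z^\circ$, by the theorem of the alternative.

The cone of payoffs dominated by trading gains has polar cone $\{yZ\}$, where $y\ge0$ and $Z$ is a density of the tree. Let $u$ be an objective, let $w$ be interior to its domain, and put $f(y)=\sup_z\{u(z)-zy\}$. Fenchel's duality theorem (Rockafellar, 1970, Theorem 31.4) gives

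$$
\sup\mathbb E\,u(W_n)=\inf_{y\ge0,\;Z}\{\mathbb Ef(yZ)+wy\}. \tag{A1}
$$

### Proof of Lemma 2.1

Let $\mathcal K$ be the orthogonal projection of $\mathbb R^d_+$ on the orthogonal complement of $\{x:x\cdot R=0\text{ a.s.}\}$. This is a closed cone that yields the same payoffs as $\mathbb R^d_+$. Absence of arbitrage and compactness give a $c>0$ with

$$
\mathbb E(x\cdot R)^-\ge c|x|\qquad(x\in\mathcal K). \tag{A2}
$$

In each analytic program, a portfolio that does at least as well as $x=0$ satisfies $\mathbb E(x\cdot R)^-\le1$. We may therefore restrict $x$ to a compact set. As $u_\alpha$ has an affine majorant, Fatou's lemma shows that expected utility is upper semicontinuous in $x$. An optimum exists.

The score is finite. For $\alpha\le1$ this follows from Jensen's inequality. For $\alpha>1$, an infinite score would require $x_\alpha\cdot R\ge1$ a.s.

Finally, let $\mathbb ER^j>0$. Since $R^j$ is bounded below, monotone convergence shows that a position in asset $j$ has marginal value $u_\alpha'(w_\alpha)\mathbb ER^j>0$ at zero. Hence $g(\alpha)>0$. ∎

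### Proof of Lemma 2.2

Apply (A1) to $u_\alpha$ and $w_\alpha$, and minimize over $y$. For finite $\alpha\notin\{0,1\}$, the conjugate $f$ is a multiple of $y^\alpha$, and we obtain

$$
g(\alpha)=\min_Z\Big(-\frac1\alpha\log\mathbb EZ^\alpha\Big)\quad(\alpha<1),\qquad
g(\alpha)=\min_Z\frac1\alpha\log\mathbb EZ^\alpha\quad(\alpha>1).
$$

For $\alpha=0$ and $\alpha=1$, the conjugates are $-\log y-1$ and $y\log y-y$. For $\alpha=-\infty$ and $\alpha=\infty$, they vanish on $[1,\infty)$ and $[0,1]$ respectively and are infinite elsewhere. In these four cases $g(\alpha)=\min_ZD_\alpha(Z)$. Rescaling gives the claim.

The same calculation shows that, for any finite market tree, the rescaled score $g_n$ equals the index of the tree. ∎

### Proof of Lemma 2.3

We have $\underline R_k\uparrow R$. So $\underline R_k$ is free of arbitrage and is regular for large $k$. Its scores increase with $k$ and are at most $g$.

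Fix $\alpha$ and $0<\theta<1$. For large $k$, the variables $u_\alpha(w_\alpha+\theta x_\alpha\cdot\underline R_k)$ are bounded below. This is clear for $\alpha\ge1$. For $\alpha<1$, if a component held by $x_\alpha$ is truncated at $k$, then $x_\alpha\cdot\underline R_k\ge0$ once $k$ is large. Otherwise $x_\alpha\cdot\underline R_k\ge-1-2^{-k}|x_\alpha|_1$. Monotone convergence, followed by $\theta\uparrow1$ and concavity, shows that the scores converge to $g(\alpha)$.

Next, $\overline R_k\to R$ a.s. and in $L^1$. For large $k$, (A2) holds for $\overline R_k$ with constant $c/2$, so $\overline R_k$ is regular. By Jensen's inequality, its scores decrease with $k$ and are at least $g$. Its optimal portfolios, projected on $\mathcal K$, are bounded. Along a convergent subsequence, Fatou's lemma shows that the limit of the scores is at most $g(\alpha)$.

By (P2), $I$ is both an increasing and a decreasing limit of continuous functions. It is therefore continuous, and the convergence is uniform. Rényi divergences are nondecreasing in their order (van Erven and Harremoës, 2014). This gives the monotonicity of $I$ for finite support, and the property passes to the limit. ∎

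### Proof of Lemma 3.1

For Type I, scaling or translation and absence of arbitrage show that $\sup_x\mathbb Eu_\alpha(z+x\cdot R)$ equals $u_\alpha(e^gz)$, $u_\alpha(z+g)$ or $u_\alpha(e^{-g}z)$ in the three ranges of $\alpha$. Here $g$ is the one-period score. Each of these is a positive affine transform of $u_\alpha(z)$. Backward induction and Lemmas 2.1 and 2.3 give the result.

For Type II, let $I_{s,n}$ be the index of the $n$-period tree that starts in regime $s$. Let $\underline I_n$ and $\overline I_n$ be its minimum and maximum over $s$. By (P1), $\underline I_n$ is superadditive, $\overline I_n$ is subadditive, and $0\le I_{s,n+1}-I_{s,n}\le\overline I_1$.

We show that $\overline I_n(\alpha)-\underline I_n(\alpha)=o(n)$ for each $\alpha$. Fix regimes $s,s'$, and let $\pi$ be the smallest probability of a one-period outcome.

- If $\alpha>0$, take a pricing measure for the first period and move all its mass to next regime $s'$, keeping its return marginal. Full support makes this possible. The resulting density has finite $D_\alpha$. Continuing optimally gives $I_{s,n+1}\le I_{s',n}+O(1)$.
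- If $\alpha<0$, every first-period density is at most $1/\pi$. Restricting attention to one first-period outcome that leads to $s'$ gives $I_{s,n+1}\ge I_{s',n}-(1+1/|\alpha|)\log(1/\pi)$.
- If $\alpha=0$, then $I_{s,n}=\sum_{t<n}\mathbb E\,I_{s_t,1}$. The claim follows because the regime chain has a positive transition matrix.

By Fekete's lemma, $\underline I_n/n$ and $\overline I_n/n$ have a common limit $I\ge\underline I_1>0$. Along $n=2^k$ they converge monotonically from opposite sides. Hence $I$ is continuous, and the convergence along this subsequence is uniform. ∎

### Comparison of trees

For the next three results, let $\mathcal A$ and $\mathcal B$ be finite families of stages. Let $a(\alpha)$ be the smallest index in $\mathcal A$ and $b(\alpha)$ the largest in $\mathcal B$. Assume that

$$
a(\alpha)>b(\alpha)\qquad\text{for all }\alpha\in[-\infty,\infty]. \tag{A3}
$$

An *$\mathcal A$-tree* is a tree all of whose stages belong to $\mathcal A$, and likewise for $\mathcal B$.

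**Proposition A.1** *For each $\eta>0$ there is an $N$ with the following property. Let $n\ge N$, let $Z^A$ be a density of an $\mathcal A$-tree of depth at least $(1+\eta)n$, and let $f:[0,\infty)\to\mathbb R$ be convex with finitely many linear pieces. Then every $\mathcal B$-tree of depth $n$ has a density $Z^B$ with $\mathbb Ef(Z^B)\le\mathbb Ef(Z^A)$.*

By (P2), we may shrink the sets of $\mathcal B$ to $\mathcal Z^\rho$ while preserving (A3). We do so from now on. All one-step densities of $\mathcal B$ then satisfy $|\log Z|\le\beta$ for a constant $\beta>0$. Choose positive numbers

$$
\kappa_0\in(b(0),a(0)),\qquad\kappa_1\in(b(1),a(1)).
$$

Let $\mathcal C$ be the class of continuous convex functions $F:[0,\infty)\to[0,\infty)$. For $F\in\mathcal C$ and $L\ge0$, define

$$
TF(y)=\max_{\text{stages of }\mathcal B}\ \min_{Z\in\mathcal Z}\mathbb EF(yZ),\qquad
F^{[L]}(y)=\max_{\theta^2+v^2\le L^2}e^vF(e^\theta y).
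$$

Both operations preserve $\mathcal C$. For $T$, convexity holds because the pairs $(y,yZ)$ form a convex cone.

The function $F^{[L]}$ thickens the graph of $F$ by a disc of radius $L$ on doubly logarithmic axes. The next lemma shows that one period uses up only a constant amount of $L^2$. Its geometry is borrowed from approachability (Blackwell, 1956) and from the doubling of variables for Hamilton–Jacobi equations (Crandall and Lions, 1983).

**Lemma A.2** *There is a constant $C$ such that, for all $F\in\mathcal C$, all $L,y\ge0$ and every density $Z$ of a stage in $\mathcal A$,*

$$
\mathbb E\,F^{[L']}(yZ)\ge(TF)^{[L]}(y),\qquad L'=\sqrt{L^2+C}.
$$

*Proof.* By convexity, replacing $Z$ with $(1-\rho)Z+\rho$ can only lower the left-hand side. By (P2), we may thus assume that $D_\alpha(Z)\ge b(\alpha)+c_0$ for all $\alpha$, where $c_0>0$ is fixed. After enlarging $\beta$, we also have $|\log Z|\le\beta$.

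Let $\pi$ be the smallest outcome probability in $\mathcal A$, and put

$$
\alpha_0=\max\{1,\ c_0^{-1}\log(1/\pi)\},\qquad C=4\beta^2(1+\alpha_0^2)+(\log\pi)^2.
$$

Fix a stage of $\mathcal B$ and a pair with $\theta^2+v^2\le L^2$. We may take $v\ge0$. It suffices to find a density $Z'$ of this stage with

$$
\mathbb E\,F^{[L']}(yZ)\ge e^v\,\mathbb EF(e^\theta yZ'). \tag{A4}
$$

Let $z,z'>0$ and $\Delta=\log(z'/z)$. If $\theta\Delta+v\omega\le0$ and $\Delta^2+\omega^2\le C$, the point $(\theta+\Delta,v+\omega)$ lies in the disc of radius $L'$. In that case

$$
F^{[L']}(yz)\ge e^{v+\omega}F(e^\theta yz'). \tag{A5}
$$

*Case 1: $|\theta|\le\alpha_0v$.* Put $\alpha=\theta/v$, or $\alpha=0$ if $v=0$. Let $Z'$ be $\alpha$-optimal, and let $|\log z|\le\beta$. Apply (A5) to each value $z'$ of $Z'$ with $\omega=-\alpha\Delta$. Multiplying by $(z')^\alpha$ and averaging gives

$$
F^{[L']}(yz)\,\mathbb E(Z')^\alpha\ge e^vz^\alpha\,\mathbb EF(e^\theta yZ').
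$$

If $\alpha\notin[0,1]$, then $\mathbb EZ^\alpha\ge\mathbb E(Z')^\alpha$, and averaging over $z=Z$ proves (A4). If $\alpha\in[0,1]$, then $\mathbb E(Z')^\alpha\le1$. Take $z=1$ and use Jensen's inequality $\mathbb EF^{[L']}(yZ)\ge F^{[L']}(y)$.

*Case 2: $|\theta|>\alpha_0v$.* If $\theta>0$, let $Z'$ be $\infty$-optimal and put $z=\max Z$. If $\theta<0$, let $Z'$ be $(-\infty)$-optimal and put $z=\min Z$. For every value $z'$ of $Z'$,

$$
\theta\Delta\le-c_0|\theta|\le-v\log(1/\pi).
$$

So (A5) holds with $\omega=\log(1/\pi)$. Since $Z=z$ has probability at least $\pi$ and $F\ge0$, (A4) follows. ∎

Applying the lemma successively from the last level, every density $Z$ of an $\mathcal A$-tree of depth $t$ satisfies

$$
\mathbb E\,F^{[\sqrt{Ct}]}(yZ)\ge T^tF(y). \tag{A6}
$$

**Lemma A.3** *There is an $s_0$ such that, for all $s\ge s_0$, all $G\in\mathcal C$ and every density $Z$ of an $\mathcal A$-tree of depth $s$,*

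$$
G(y)\le4(1+y)\,\mathbb EG(Z)\qquad\text{whenever }-\kappa_0s\le\log y\le\kappa_1s .
$$

*Proof.* By continuity, choose $\alpha'\in(0,\frac12)$ with $a(\alpha')>\kappa_0$, and $\alpha''\in(\frac12,1)$ with $a(\alpha'')>\kappa_1$. By (P1),

$$
P(Z>y)\le y^{-\alpha'}\mathbb EZ^{\alpha'}\le e^{-\alpha's(a(\alpha')-\kappa_0)},
$$

$$
\mathbb E[Z;Z<y]\le y^{1-\alpha''}\mathbb EZ^{\alpha''}\le e^{-(1-\alpha'')s(a(\alpha'')-\kappa_1)}.
$$

Choose $s_0$ so that both bounds are at most $\frac12$.

If $G(y)\le2G(1)$, the claim follows from Jensen's inequality. Suppose that $G(y)>2G(1)$. If $y<1$, convexity gives $G(z)\ge G(y)$ for $z\le y$, so $\mathbb EG(Z)\ge G(y)/2$. If $y>1$, it gives $G(z)\ge zG(y)/(2y)$ for $z\ge y$, so $\mathbb EG(Z)\ge G(y)/(4y)$. ∎

### Proof of Proposition A.1

Throughout, "large $n$" refers to a threshold that depends only on $\mathcal A$, $\mathcal B$ and $\eta$.

*Step 1: a gap between exponents.* For $\alpha\in[0,1]$ and $k\in[-\kappa_0,\kappa_1]$, put

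$$
h_A(\alpha)=-\min(\alpha,1-\alpha)\,a(\alpha),\qquad
\chi_A(k)=\min_{0\le\alpha\le1}\{h_A(\alpha)-\alpha k\}.
$$

Define $h_B$ and $\chi_B$ in the same way from $b$.

We claim that $\chi_A(k)<\chi_B(k)$. If the minimum for $B$ is attained in $(0,1)$, this follows from (A3). If it is attained at $0$, then $\chi_B(k)=0$, while $h_A(\alpha)-\alpha k=-\alpha(a(\alpha)+k)<0$ for small $\alpha>0$. If it is attained at $1$, then $\chi_B(k)=-k$, while $h_A(\alpha)-\alpha k=-k-(1-\alpha)(a(\alpha)-k)<-k$ for $\alpha$ just below $1$.

By compactness, $\gamma=\min_k(\chi_B-\chi_A)>0$. Put

$$
\delta=\min\{\gamma/5,\ \eta\kappa_0/6,\ \eta\kappa_1/6\}.
$$

Jensen's inequality, applied to the $0$-optimal and $1$-optimal densities, gives $h_B(\alpha)\ge-\alpha\kappa_0$ and $h_B(\alpha)\ge-(1-\alpha)\kappa_1$. Hence

$$
\chi_B(k)\ge-(\kappa_0+k),\qquad\chi_B(k)\ge-\kappa_1. \tag{A7}
$$

*Step 2: splitting $f$.* Let $J=[e^{-(\kappa_0+2\delta)n},e^{(\kappa_1+2\delta)n}]$. Represent a kink $K$ of $f$ below $J$ by $(K-y)^+$, one above $J$ by $(y-K)^+$, and one in $J$ by $-\min(y,K)$. Then

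$$
f(y)=c+c'y+F(y)-\sum_jc_j\min(y,K_j), \tag{A8}
$$

where $c_j>0$, $K_j\in J$, and $F\in\mathcal C$ vanishes on $J$.

Put $\Gamma=\mathbb EF(Z^A)$ and $L=\sqrt{Cn}$. We claim that, for large $n$ and $0\le t\le n$,

$$
T^{n-t}F(y)\le32e^{2L}(1+y)\,\Gamma\qquad\text{if }-\kappa_0t-3\delta n\le\log y\le\kappa_1t+3\delta n. \tag{A9}
$$

Divide the $\mathcal A$-tree into a last part of $\lfloor\eta n/2\rfloor$ levels, a middle part of $n-t$ levels, and a first part of $s\ge t+\eta n/2$ levels.

On a subtree in the last part, apply Lemma A.3 to $G(z)=F(y'z)$ at the points $e^\theta$ with $|\theta|\le L$. This is allowed for large $n$. It gives $F^{[L]}(y')\le8e^{2L}\mathbb EF(y'Z)$ for all $y'\ge0$ and all densities $Z$ of that subtree.

Using (A6) on the middle part, we obtain $\mathbb E\,T^{n-t}F(Z_{\rm first})\le8e^{2L}\Gamma$. Here $Z_{\rm first}$ is the product of the first $s$ factors of $Z^A$. Since $\kappa_is\ge\kappa_it+3\delta n$ for $i=0,1$, Lemma A.3 on the first part yields (A9).

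*Step 3: a feedback rule in the $\mathcal B$-tree.* Fix $k\in[-\kappa_0,\kappa_1]$ and define

$$
\varphi(x)=\min_{0\le\alpha\le1}\{\alpha x-\tfrac12\delta n\,\alpha(1-\alpha)\}.
$$

Then $\varphi(x)\le\min(x,0)$ and $\varphi(0)=-\delta n/8$. The derivative $\varphi'(x)$ is $\frac12-x/(\delta n)$ clipped to $[0,1]$.

Let $Y_t$ be the product of the first $t$ chosen factors, and put $\xi_t=\log Y_t$. Let $\tau$ be the first date $t\le n$ with

$$
\xi_t\notin[-\kappa_0t-2\delta n,\ \kappa_1t+2\delta n],
$$

and let $\tau=\infty$ if there is none. At a date $t<\tau$, choose

- a $1$-optimal density if $\xi_t-kt\ge\delta n/2$;
- a $0$-optimal density if $\xi_t-kt\le-\delta n/2$;
- a $\varphi'(\xi_t-kt)$-optimal density otherwise.

At a date $t\ge\tau$, choose a density $Z$ that minimizes $\mathbb E\,T^{n-t-1}F(Y_tZ)$.

*Step 4: the rule controls $F$.* Let $dQ=Y_n\,dP$. At a date $t<\tau$ with $\xi_t>\kappa_1t+\delta n/2$, the first option is used. The next increment of $\xi$ then has conditional $Q$-mean at most $b(1)<\kappa_1$.

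On an upward exit, let $\sigma$ be the last date before $\tau$ with $\xi_\sigma\le\kappa_1\sigma+\delta n/2$. Between $\sigma+1$ and $\tau$, the $Q$-martingale part of $\xi$ rises by at least $\frac32\delta n-\beta$, which exceeds $\delta n$ for large $n$. Its absolute value thus reaches $\delta n/2$, and its increments are bounded by $2\beta$. The maximal Azuma–Hoeffding inequality gives

$$
Q(\text{upward exit})\le2e^{-\delta^2n/(32\beta^2)}.
$$

The same bound holds for $P(\text{downward exit})$, because under the second option the conditional $P$-mean of the increment is at least $-b(0)>-\kappa_0$.

Now $Y_\tau\ge1$ on an upward exit and $Y_\tau\le1$ on a downward exit. Therefore

$$
\mathbb E[1+Y_\tau;\ \tau\le n]\le8e^{-\delta^2n/(32\beta^2)}.
$$

If $\tau=\infty$, then $Y_n\in J$ and $F(Y_n)=0$. At an exit the overshoot is at most $\beta\le\delta n$, so (A9) applies. For large $n$,

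$$
\mathbb EF(Y_n)\le\mathbb E[T^{n-\tau}F(Y_\tau);\ \tau\le n]\le256\,e^{2\sqrt{Cn}-\delta^2n/(32\beta^2)}\,\Gamma\le\Gamma. \tag{A10}
$$

*Step 5: the rule controls a kink at $e^{kn}$.* Put $C_1=(\beta+\kappa_0+\kappa_1)^2/(2\delta)$ and

$$
M_t=\exp\{\varphi(\xi_t-kt)-t\chi_B(k)+tC_1/n\}.
$$

Let $t<\tau$ and $\alpha=\varphi'(\xi_t-kt)$. The chosen density satisfies $\mathbb EZ^\alpha\ge e^{h_B(\alpha)}$. Under the third option this holds by optimality. Under the first two, $\alpha\in\{0,1\}$ and both sides equal one.

Since $\varphi(x+\Delta)\ge\varphi(x)+\varphi'(x)\Delta-\Delta^2/(2\delta n)$, taking $\Delta=\log Z-k$ gives

$$
\mathbb E_tM_{t+1}\ge M_t\exp\{h_B(\alpha)-\alpha k-\chi_B(k)\}\ge M_t .
$$

Thus $\mathbb EM_{n\wedge\tau}\ge M_0=e^{-\delta n/8}$.

By (A7), on an upward exit $M_\tau\le e^{\kappa_1\tau+C_1}\le e^{C_1-2\delta n}Y_\tau$. On a downward exit, $M_\tau\le e^{\xi_\tau+\kappa_0\tau+C_1}\le e^{C_1-2\delta n}$. Exits therefore contribute at most $2e^{C_1-2\delta n}$ to $\mathbb EM_{n\wedge\tau}$.

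Write $\psi_Z(K)=\mathbb E\min(Z/K,1)$. Using $\varphi(x)\le\min(x,0)$, we conclude for large $n$ that

$$
\psi_{Y_n}(e^{kn})\ge e^{n\chi_B(k)-C_1}\big(e^{-\delta n/8}-2e^{C_1-2\delta n}\big)\ge e^{n(\chi_B(k)-\delta)}. \tag{A11}
$$

On the other hand, $\min(z,1)\le z^\alpha$ for $0<\alpha<1$. By (P1) and $h_A\le0$,

$$
\psi_{Z^A}(e^{kn})\le e^{n\chi_A(k)}. \tag{A12}
$$

*Step 6: averaging.* Let $\Lambda$ be a fixed finite $\delta$-dense subset of $[-\kappa_0,\kappa_1]$. Let $Z^B$ be the average of the densities $Y_n$ constructed for $k\in\Lambda$. By (P1), it is a density of the $\mathcal B$-tree. By convexity and (A10), $\mathbb EF(Z^B)\le\mathbb EF(Z^A)$.

For any density $Z$, the function $\psi_Z(K)$ is nonincreasing and $K\psi_Z(K)$ is nondecreasing. Hence $\log(\psi_{Z^B}/\psi_{Z^A})$ is $1$-Lipschitz in $\log K$. Each $K\in J$ satisfies $|\log K-kn|\le3\delta n$ for some $k\in\Lambda$. By (A11) and (A12), for large $n$,

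$$
\frac{\psi_{Z^B}(K)}{\psi_{Z^A}(K)}\ge\frac{e^{n(\gamma-4\delta)}}{|\Lambda|}\ge1\qquad(K\in J).
$$

Both densities have mean one. Comparing the terms of (A8) gives $\mathbb Ef(Z^B)\le\mathbb Ef(Z^A)$. ∎

### From densities to policies

**Lemma A.4** *Consider finite market trees for $A$ and $B$, of $n$ and $m$ periods. Suppose that $\min\mathbb Ef(Z^A)\ge\min\mathbb Ef(Z^B)$ for every convex $f:[0,\infty)\to\mathbb R$ with finitely many linear pieces, where the minima are over the densities of the two trees. Then $A^n\succeq B^m$.*

*Proof.* Let $W$ be the terminal surplus of a policy in $B$ that starts from $w$. Let $c_1<\dots<c_q$ be its values. If $c_1\ge w$, absence of arbitrage gives $W=w$, and holding cash suffices. Assume that $c_1<w$.

Let $\mathcal W$ be the set of terminal surpluses $W'\ge c_1$ attainable from $w$ in $A$. It is nonempty, convex and closed. It is bounded because $\mathbb E[Z^\circ W']\le w$.

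For a probability vector $\lambda$, put $u(z)=-\sum_i\lambda_i(c_i-z)^+$ for $z\ge c_1$, and $u(z)=-\infty$ otherwise. Its conjugate on $[0,\infty)$ is $f(y)=\max_i\{u(c_i)-c_iy\}$. Apply the hypothesis to $z\mapsto f(yz)$ for each $y\ge0$. By (A1),

$$
\max_{W'\in\mathcal W}\ \sum_i\lambda_i\big[\mathbb E(c_i-W)^+-\mathbb E(c_i-W')^+\big]\ge0 .
$$

The sum is linear in $\lambda$, and continuous and concave in $W'$. By the minimax theorem, a single $W'\in\mathcal W$ satisfies

$$
\mathbb E(c-W')^+\le\mathbb E(c-W)^+\qquad\text{for }c=c_1,\dots,c_q .
$$

This inequality extends to all $c$. Below $c_1$, both sides vanish. Between consecutive $c_i$, the left side is convex and the right side is affine. Above $c_q$, the right side has slope one and the left side has slope at most one. This is the usual criterion for second-order stochastic dominance, so (1) holds. ∎

### Proof of Theorem 3.1

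Let $r$ be the right-hand side of (2). It equals $\min I_A/I_B$, which is attained and positive by Lemma 3.1.

If $A^n\succeq B^m$, then (1) applied to $u_\alpha$ gives $g_{A,n}(\alpha)\ge g_{B,m}(\alpha)$ for every $\alpha$. Hence $m(n)$ is finite and $\limsup m(n)/n\le r$.

For the reverse inequality, first let both markets be of Type II. Choose positive integers $i,j$ with $j/i<r$. By the uniform convergence in the proof of Lemma 3.1, there is an $\ell$ such that

$$
i\,\underline I_{A,\ell}>j\,\overline I_{B,\ell}\qquad\text{on }[-\infty,\infty].
$$

Let $\mathcal A$ consist of the $i\ell$-period trees of $A$, one for each initial regime, regarded as stages. Let $\mathcal B$ consist of the $j\ell$-period trees of $B$. By (P1), these families satisfy (A3). For each $\eta>0$, Proposition A.1 and Lemma A.4 give

$$
A^{\,i\ell\lceil(1+\eta)n\rceil}\succeq B^{\,j\ell n}\qquad\text{for all large }n .
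$$

As $m(\cdot)$ is nondecreasing, $\liminf m(n)/n\ge j/(i(1+\eta))$. Letting $\eta\downarrow0$ and $j/i\uparrow r$ completes this case.

If $A$ is of Type I, let $\underline A$ be the market with returns $\underline R_k$. Holdings are nonnegative, so every policy in $\underline A$ does at least as well on every path in $A$. Thus $A^n\succeq\underline A^n$.

If $B$ is of Type I, let $\overline B$ be the market with returns $\overline R_k$, and let $\mathcal H_t$ be the history of these returns. By independence, every policy in $B$ satisfies

$$
\mathbb E[W_m\mid\mathcal H_m]=w+\sum_{t<m}\mathbb E[X_t\mid\mathcal H_t]\cdot\overline R_{k,t+1}.
$$

The right-hand side is attained by a policy in $\overline B$. Jensen's inequality gives $\overline B^{\,m}\succeq B^m$.

For large $k$, the markets $\underline A$ and $\overline B$ are of Type II with one regime. Replace each Type I market by its approximation, apply the case already proved, and use transitivity of $\succeq$. By Lemma 2.3, the resulting minimum ratio tends to $r$ as $k\to\infty$. Hence $\liminf m(n)/n\ge r$. ∎

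### Proof of Corollary 3.1

In (i), the minimum in (2) exceeds one. In (ii), the score inequality makes the minimum at least one, which gives the stated dominance. Conversely, that dominance gives $g_{A,\lceil(1+\varepsilon)n\rceil}\ge g_{B,n}$ for large $n$. Hence $(1+\varepsilon)g_A\ge g_B$ for every $\varepsilon>0$. ∎

### Proof of Corollary 3.2

By Lemma 2.3, $I_A$ is continuous and is monotone on each side of $\frac12$. On each side, for each attained level $(1+\varepsilon)^jI_A(\frac12)$ with integer $j\ge0$, select the parameter closest to $\frac12$ at which that level is attained. The number of selected parameters obeys the stated bound.

Each selected portfolio has a positive score and hence, by Jensen's inequality, a positive mean excess return. So the return vector of $A'$ is regular. Moreover, $I_{A'}=I_A$ at every selected parameter.

For any $\alpha$, there is a selected $\alpha_i$ between $\frac12$ and $\alpha$ with $I_A(\alpha)<(1+\varepsilon)I_A(\alpha_i)$. Monotonicity of $I_{A'}$ gives

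$$
I_{A'}(\alpha)\ge I_{A'}(\alpha_i)>I_A(\alpha)/(1+\varepsilon).
$$

The minimum ratio therefore exceeds $1/(1+\varepsilon)$, and Theorem 3.1 applies. ∎

### Proof of Corollary 3.3

Both $\min g_A/g_{\hat A}$ and $\min g_{\hat A}/g_A$ exceed $1/(1+\varepsilon)$. Apply Theorem 3.1 in both directions, and take suprema over policies in (1). For the converse, take $u=u_\alpha$ and $w=w_\alpha$, use $g_n=ng$, and let $n\to\infty$. Lemma 2.3 provides a suitable $\hat A$ with finite support. ∎
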